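# How Far Can the Learning Curve of a Regular Dichotomy Machine Depart from d/t?

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The entropic learning curve* $\langle e^*(t)\rangle$ *is the average logarithmic loss on a new example after* $t$ *training examples. Amari's universal theorem gives it as* $d/t$ *for a noiseless machine with* $d$ *parameters. Its regularity condition is that the error probability grows linearly in every direction from the true parameter. We show that this condition, even in a uniform form, gives the law only after summation over* $t$*, and we find how far the individual terms can depart from it. Among regular machines, as* $d\to\infty$*, the smallest lower limit of* $t\langle e^*(t)\rangle$ *is asymptotic to* $\log d$*, and the largest upper limit is asymptotic to* $\frac12e^{-\pi/2}(d\log d)^2$*. For the generalization error of the Gibbs algorithm, the largest coefficient is asymptotic to* $d\log d$*. The extremal machines are unions of intervals whose endpoints are Lipschitz in the parameter, with one specially placed teacher. The law* $d/t$ *does hold if the joint error probability of* $k$ *replicas has directional derivatives for every* $k$*. For* $d\ge2$*, no finite number of replicas suffices.*

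**Keywords**—Learning curve, Entropic error, Gibbs algorithm, Pivotal example, Sharp bound.

## 1. INTRODUCTION

The speed of learning from noiseless examples has been studied by several methods. Statistical mechanics gives exact curves for particular large machines (Opper & Haussler, 1991), and many of its formulas are now theorems (Barbier et al., 2019). The annealed approximation (Amari, Fujita, & Shinomoto, 1992) and stochastic geometry (Ikeda & Amari, 1996) treat machines of fixed size. Information theory bounds the cumulative loss, and also the error averaged over a random teacher (Haussler, Kearns, & Schapire, 1994; Haussler & Opper, 1997). Viering and Loog (2021) survey both well-behaved and ill-behaved curves. Watanabe (2010) exhibits an unrealizable stochastic model that violates the usual asymptotic law.

Amari (1993) stated the law $\langle e^*(t)\rangle\sim d/t$ for a fixed teacher and an arbitrary architecture. His regularity condition concerns the error probability of a single machine near the teacher. His proof passes from this to a linear expansion of the joint error probability of $k$ replicas, and later assumes that a remainder converges monotonically. We ask what the condition on a single machine implies by itself.

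It does not imply the law, for any $d$. It does imply bounds independent of the architecture, and this paper determines the best such bounds, with their leading constants as $d\to\infty$. To my knowledge, neither these bounds nor a counterexample under this condition were known.

The main tool is an inequality for the number of pivotal examples. It is a Poisson version, for sets of unequal sizes, of bounds on the sensitivity of Boolean formulas (Boppana, 1997; Paturi, Pudlák, & Zane, 1999; Traxler, 2009). The matching construction is a many-level form of the tribes of Ben-Or and Linial (1990).

## 2. MAIN RESULTS

A machine with parameter $w$, ranging over an open subset of $\mathbf R^d$, classifies an input $x$ by the sign of a measurable function $f(x,w)$. Inputs $x_1,x_2,\dots$ are independent with law $P$ and are labeled by a teacher $w_0$. Let $\Delta(w)$ be the set of inputs on which $w$ and $w_0$ disagree, and put

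$$r(w)=P(\Delta(w)),\qquad s_k(w_1,\dots,w_k)=1-P\Big(\bigcup_{i\le k}\Delta(w_i)\Big).$$

An example in $\Delta(w)$ *eliminates* $w$. The *admissible set* $A_t$ consists of the parameters not eliminated by $x_1,\dots,x_t$. Let $Z_t$ be its probability under a prior density $q$. The Gibbs algorithm draws a parameter from $q$ conditioned on $A_t$. Its generalization error and entropic error are

$$e(t)=1-Z_{t+1}/Z_t,\qquad e^*(t)=\log(Z_t/Z_{t+1})\ \ge e(t).$$

Brackets $\langle\cdot\rangle$ denote expectation with the teacher fixed, and $\|\cdot\|$ is the $\ell_1$ norm on $\mathbf R^d$.

We call the machine **regular** when the following conditions hold.

- **(R1)** $r(w_0+\rho\mathbf e)=a(\mathbf e)\rho+o(\rho)$ as $\rho\downarrow0$, uniformly over unit vectors $\mathbf e$, where $a$ is continuous and positive.
- **(R2)** $r$ is bounded away from zero outside every neighborhood of $w_0$, and $q$ is continuous and positive at $w_0$.

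Condition (R1) is Amari's condition in uniform form. Condition (R2) localizes the problem at the teacher.

### 2.1. Range Theorem

Put $\kappa=\frac12e^{-\pi/2}=0.1039\ldots$.

**THEOREM 1.** (i) *Every regular machine satisfies*

$$\sum_{t<T}\langle e^*(t)\rangle=d\log T+O(1)\qquad(T\to\infty).\tag{2.1}$$

*Moreover, as $d\to\infty$, uniformly over regular machines,*

$$\limsup_{t\to\infty}t\langle e^*(t)\rangle\le(\kappa+o(1))(d\log d)^2,\tag{2.2}$$

$$\liminf_{t\to\infty}t\langle e^*(t)\rangle\ge(1-o(1))\log d,\tag{2.3}$$

$$\limsup_{t\to\infty}t\langle e(t)\rangle\le(1+o(1))\,d\log d.\tag{2.4}$$

(ii) *For every $d\ge1$ there is a regular machine with one real input, $w_0=0$, and $r(w)=\|w\|$, for which*

$$\liminf_{t\to\infty}t\langle e^*(t)\rangle<d<\limsup_{t\to\infty}t\langle e^*(t)\rangle.\tag{2.5}$$

*As $d\to\infty$, these machines attain* (2.2), (2.3), *and* (2.4) *simultaneously. Their positive regions are unions of $d+1$ intervals with endpoints Lipschitz in $w$. For each of them, the probability that $w$ and $w'$ disagree lies between two positive multiples of $\|w-w'\|$.*

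The last property shows that the failure is not caused by superfluous parameters.

### 2.2. Replica Theorem

Call a regular machine **$k$-regular** if

$$\lim_{\rho\downarrow0}\rho^{-1}\{1-s_k(w_0+\rho u_1,\dots,w_0+\rho u_k)\}$$

exists for all $u_1,\dots,u_k$.

**THEOREM 2.** (i) *If a machine is $k$-regular for every $k$, then $t\langle e^*(t)\rangle\to d$.*

(ii) *For every $d\ge2$ and every $k$, there is a $k$-regular machine for which $t\langle e^*(t)\rangle$ does not converge.*

Part (i) is Amari's theorem with the replica expansions made a hypothesis and the monotonicity assumption removed. The machines of part (ii) are measurable, but not continuous, in $w$.

## 3. BASIC CONCEPTS AND AN OUTLINE OF THE PROOF

Regularity implies that the prior probability of $\{r\le\rho\}$ is asymptotic to $C\rho^d$ as $\rho\downarrow0$, for some $C>0$. Fix $t$ and rescale:

$$\tau(w)=t\,r(w),\qquad \nu(dw)=C^{-1}t^dq(w)\,dw,\qquad Y_t=\nu(A_t).$$

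We call $\nu$ the *volume*. For each $x>0$,

$$\nu\{\tau\le x\}\to x^d\quad(t\to\infty),\qquad \nu\{\tau\le x\}\le C'x^d,\tag{3.1}$$

where $C'$ does not depend on $t$ or $x$.

We use the Gumbel process representation of sampling (Maddison, Tarlow, & Minka, 2014). Independently of the examples, draw a Poisson process of *candidates* $(w,L)$ with intensity $\nu(dw)e^{-L}dL$, $L\in\mathbf R$. Call $L$ the *level*. Let $(w^*,V)$ be the highest candidate with $w^*\in A_t$, and put $\tau^*=\tau(w^*)$. Let $V'$ be the highest level among the same candidates with $w\in A_{t+1}$.

Given the examples, $w^*$ is a Gibbs sample, and $V\le L$ has probability $\exp(-e^{-L}Y_t)$. Hence, with Euler's constant $\gamma$,

$$\langle V\rangle=\langle\log Y_t\rangle+\gamma,\qquad t\langle e(t)\rangle=\langle\tau^*\rangle,\tag{3.2}$$

$$\langle e^*(t)\rangle=\langle V-V'\rangle=\int_{\mathbf R}\operatorname{Prob}\{V'\le L<V\}\,dL.\tag{3.3}$$

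The integrand is the probability that the new example completes the elimination of all candidates above level $L$.

The following heuristic explains the order of (2.2). Put $D=d\log d$. Parameters with $\tau\approx(1-\ell)D$ have volume about $e^D$. Suppose they form $e^\tau$ groups, each with a common error set, and that these sets are disjoint. With probability about $1/e$, exactly one group survives, and its volume is about $e^{\ell D}$. The next example eliminates it with probability $\tau/t$. If little other volume remains, the contribution to $t\langle e^*(t)\rangle$ is about $\ell(1-\ell)D^2/e$.

Using many values of $\ell$ at once leads to a variational problem with value $\kappa$. Lemma 2 below shows that overlapping error sets cannot do better.

## 4. PROOFS OF THE THEOREMS

### 4.1. Tail Estimates

Put

$$\beta=1/\log(d+7),\qquad W=d+\log(2\,d!\,\beta^{-d}).$$

Then $\beta<1/2$, $W\ge d$, and $W\sim d\log d$. We write $C_0$ for absolute constants and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

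**LEMMA 1.** *For a regular machine and all sufficiently large $t$, the following hold for all $L\le0$ and $z\ge0$:*

(a) $\operatorname{Prob}\{V\le L\}\le3e^{L/d}$;

(b) $\operatorname{Prob}\{V+(1-\beta)\tau^*>W+z\}\le e^{-d-z}$;

(c) $\|V\|_4\le C_0W$, $\ \|\tau^*\|_4\le C_0W$, *and* $\langle\tau^*\rangle\le(W+3d+1)/(1-\beta)$;

(d) $t\operatorname{Prob}\{V'\le L<V\}\le C_0We^{L/(2d)}$.

*Proof.* Let $w_L$ have the least error among candidates above level $L$. Put $\tau_L=\tau(w_L)$, or $\tau_L=t$ if there is no such candidate. For $x<t$,

$$\operatorname{Prob}\{\tau_L>x\}=\exp(-e^{-L}\nu\{\tau\le x\}).$$

There is $\rho_0>0$ such that $\nu\{\tau\le x\}\ge x^d/2$ for $x\le\rho_0t$. Therefore

$$\langle\tau_L\rangle\le(2e^L)^{1/d}+t\exp\{-e^{-L}(\rho_0t)^d/2\}\le3e^{L/d}$$

for large $t$, where the last step uses $e^{-y}\le2/y^2$. Let $B_L$ be the event that $w_L$ is absent or is eliminated by the first $t$ examples. Its probability is at most $\langle\tau_L\rangle$, and it contains $\{V\le L\}$. This proves (a).

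The expected number of admissible candidates whose level exceeds $W+z-(1-\beta)\tau(w)$ is

$$e^{-W-z}\int e^{(1-\beta)\tau}(1-r)^t\,d\nu\le e^{-W-z}\int e^{-\beta\tau}d\nu.$$

By (3.1) the last integral tends to $d!\,\beta^{-d}$. This proves (b).

Put $Q=(V+(1-\beta)\tau^*-W)_+$. Then $V_+\le W+Q$ and $(1-\beta)\tau^*\le W+Q+V_-$. Thus (c) follows from (a) and (b).

If $V'\le L<V$, the new example eliminates $w^*$. In addition, either it eliminates $w_L$ or $B_L$ has occurred. So the left side of (d) is at most $\langle\tau_L\rangle+\|\tau^*\|_2\operatorname{Prob}(B_L)^{1/2}$, which gives (d). ∎

By (c) and (3.2), $\langle\log Y_t\rangle$ is bounded. The sum in (2.1) equals $-\langle\log Z_T\rangle$, so (2.1) follows. The last bound in (c) proves (2.4).

### 4.2. Pivotal Examples

We use Mecke's formula (Last & Penrose, 2017). For a Poisson process $\omega$ with intensity $m$ and a measurable $g\ge0$,

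$$\Big\langle\sum_{x\in\omega}g(x,\omega-x)\Big\rangle=\int\langle g(x,\omega)\rangle\,m(dx).$$

**LEMMA 2.** *Let $0<m(\Delta_j)\le\tau_j$ for $1\le j\le n$, where $\tau_1\le\dots\le\tau_n$. Let $E_j$ be the event that $\omega$ meets each of $\Delta_1,\dots,\Delta_j$, and let $F_j$ be its probability, with $F_0=1$. Let $K_j$ count the points of $\omega$ that are the only point in at least one of $\Delta_1,\dots,\Delta_j$. Then*

$$\langle K_n1_{E_n}\rangle\le F_n\sum_{j=1}^n(\tau_j+1)\log\frac{F_{j-1}}{F_j}.$$

*Proof.* Put $b_j=1+1/\tau_j$. On $E_j$ we have $K_j=K_{j-1}$, unless $\Delta_j$ contains a single point $x$ and this point is not counted by $K_{j-1}$. In that case

$$K_j=K_{j-1}+1,\qquad\omega-x\in E_{j-1}\setminus E_j,\qquad K_{j-1}(\omega-x)\ge K_{j-1}(\omega).$$

Consequently

$$1_{E_j}b_j^{K_j}\le1_{E_j}b_j^{K_{j-1}}+\frac1{\tau_j}\sum_{x\in\omega\cap\Delta_j}\big(1_{E_{j-1}\setminus E_j}b_j^{K_{j-1}}\big)(\omega-x).$$

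Mecke's formula and $m(\Delta_j)\le\tau_j$ give

$$\langle1_{E_j}b_j^{K_j}\rangle\le\langle1_{E_{j-1}}b_j^{K_{j-1}}\rangle.$$

Define $h_j=\log_{b_j}\langle b_j^{K_j}\mid E_j\rangle$ and $h_0=0$. For a bounded random variable $K$, Jensen's inequality shows that $\log_b\langle b^K\rangle$ is nondecreasing in $b>1$ and is at least $\langle K\rangle$. Since the $b_j$ are nonincreasing,

$$h_j\le h_{j-1}+\frac{\log(F_{j-1}/F_j)}{\log b_j}.$$

Sum over $j$, and use $1/\log b_j\le\tau_j+1$ and $\langle K_n\mid E_n\rangle\le h_n$. ∎

**LEMMA 3.** *Over nondecreasing functions $F:[0,1]\to(0,1]$, the maximum of*

$$J(F)=\iint_{0<x<y<1}F(x)\log\frac{F(y)}{F(x)}\,dx\,dy$$

*is $\kappa$. It is attained by a continuous $F_*$ that equals $1$ near $x=1$.*

*Proof.* Define $F_*$ by

$$x=1-e^{-\theta}\cos\theta,\qquad F_*(x)=e^{2\theta-\pi/2}\qquad(0\le\theta\le\pi/4),$$

and by $F_*=1$ beyond $x_1=1-e^{-\pi/4}/\sqrt2$. With $\rho=F_*(y)/F_*(x)$, the inequality $\log z\le z-1$ gives

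$$F(x)\log\frac{F(y)}{F(x)}\le F(x)(\log\rho-1)+\frac{F(y)}\rho,$$

with equality for $F=F_*$. Integration yields $J(F)\le\int_0^1Fg$, where

$$g(x)=\int_x^1(1-y)\,d\log F_*(y)-(1-x)+\frac1{F_*(x)}\int_0^xF_*(y)\,dy.$$

For $x\le x_1$ the three terms are $e^{-\theta}(\cos\theta-\sin\theta)$, $-e^{-\theta}\cos\theta$, and $e^{-\theta}\sin\theta$, so $g(x)=0$. For $x>x_1$ we get $g(x)=2(x-x_1)$. Hence $J(F)\le(1-x_1)^2=\kappa$, with equality for $F_*$. ∎

### 4.3. The Upper Bound (2.2)

Multiply (3.3) by $t$. By Lemma 1(d), the range $L\le0$ contributes at most $C_0dW$.

Call a candidate $(w,L)$ *good* if $L+(1-\beta)\tau(w)\le W$. On $L>0$, the event that $(w^*,V)$ is not good contributes at most

$$\langle\tau^*V_+1_{\{Q>0\}}\rangle\le C_0W^2e^{-d/2},$$

by Hölder's inequality and Lemma 1. If $(w^*,V)$ is good and $V'\le L<V$, the new example completes the elimination of the good candidates above $L$. It remains to bound the probability of this event for $0<L<W$.

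Condition on the candidates. The good ones above $L$ form a finite list with levels $L_1>\dots>L_n$. Almost surely their errors are positive, and they are at most $2W/t$. Let $\delta_k(L)$ be the probability that $k+1$ examples eliminate the whole list while the first $k$ do not. Insert $i$ further examples before the last one, and require them to miss the error set of the first survivor. This shows that

$$\delta_{t+i}(L)\ge(1-2W/t)^i\,\delta_t(L).$$

Let $N$ be Poisson with mean $t'=t+t^{2/3}$. It lies in $[t,t+2t^{2/3}]$ with probability tending to one. Thus, as $t\to\infty$, uniformly over lists,

$$t\,\delta_t(L)\le(1+o(1))\,t'\langle\delta_N(L)\rangle=(1+o(1))\langle K_n1_{E_n}\rangle.$$

The equality is Mecke's formula with $m=t'P$.

Apply Lemma 2 with $\tau_j=(t'/t)(W-L_j)/(1-\beta)$. Let $F(L)$ be the probability that the Poisson sample eliminates all good candidates above $L$. Then

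$$\sum_{j\le n}(W-L_j)\log\frac{F_{j-1}}{F_j}=\int_L^W\log\frac{F(L')}{F(L)}\,dL'.$$

The terms $+1$ in Lemma 2 contribute $F(L)\log(1/F(L))\le1$. Lemma 3, rescaled to $[0,W]$, now gives

$$\int_0^Wt\,\delta_t(L)\,dL\le(1+o(1))\Big(\frac{\kappa W^2}{1-\beta}+W\Big).$$

Averaging over the candidates and adding the other two contributions,

$$\limsup_{t\to\infty}t\langle e^*(t)\rangle\le\frac{\kappa W^2}{1-\beta}+C_0dW+C_0W^2e^{-d/2}.$$

This proves (2.2).

### 4.4. The Lower Bound (2.3)

Put $p(y)=\operatorname{Prob}\{Y_t>y\}$. The Loomis–Whitney inequality for product probability measures (Finner, 1992) states the following. If each of the $t+1$ projections of a set obtained by dropping one coordinate lies in a set of measure $p$, then the set has measure at most $p^{1+1/t}$.

Dropping an example enlarges the admissible set. Hence $\operatorname{Prob}\{\nu(A_{t+1})>y\}\le p(y)^{1+1/t}$. Since $t(1-p^{1/t})\ge1-p$,

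$$t\langle e^*(t)\rangle\ge\int_0^\infty p(y)(1-p(y))\frac{dy}y.\tag{4.1}$$

Fix $0<\varepsilon<1$, take $d$ large, and then take $t$ large. Put

$$\sigma=(1-\varepsilon)\log d,\qquad y_1=((1-\varepsilon)\sigma)^d,\qquad y_2=\tfrac12e^{-\sigma}\sigma^d.$$

As $t\to\infty$, the admissible part of $\{\tau\le\sigma\}$ has volume at most $(1+o(1))\sigma^d$ and mean volume at least $(1-o(1))e^{-\sigma}\sigma^d$. It follows that $p(y_2)\ge e^{-\sigma}/3$.

If $p(y_1)\le1-\varepsilon$, the range $[y_1,y_2]$ contributes to (4.1) at least

$$\tfrac13\varepsilon\,d^{\varepsilon-1}(\varepsilon d-\sigma-1)>\log d.$$

Suppose instead that $p(y_1)>1-\varepsilon$. On $\{Y_t>y_1\}$, (3.1) shows that $\tau^*\le(1-\varepsilon)^2\sigma$ has conditional probability at most $2(1-\varepsilon)^d\le\varepsilon$. Therefore

$$t\langle e^*(t)\rangle\ge\langle\tau^*\rangle\ge(1-\varepsilon)^5\log d.$$

This proves (2.3) and completes Theorem 1(i).

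### 4.5. Passage to a Scaling Limit

A *profile* $\Gamma$ is a jointly measurable family of sets $\Gamma(u)$, $u\in\mathbf R^d$, in a space with a $\sigma$-finite measure $m$, such that $m(\Gamma(u))=\|u\|$. Its examples form a Poisson process with intensity $m$. A parameter $u$ is admissible if $\Gamma(u)$ contains no example. We take $\tau(u)=\|u\|$, and let $\nu$ be Lebesgue measure normalized by $\nu\{\|u\|\le x\}=x^d$.

Let $Y$ be the admissible volume, and $Y_z$ its value after an example $z$ is added. Define

$$\mathcal E=\Big\langle\int\log\frac Y{Y_z}\,m(dz)\Big\rangle,\qquad\mathcal G=\langle\tau^*\rangle,\qquad\mathcal H=\langle\log Y\rangle.$$

For a machine at time $t$, these symbols will denote $t\langle e^*(t)\rangle$, $t\langle e(t)\rangle$, and $\langle\log Y_t\rangle$. Lemma 1 holds for every profile, with the same proof and constants: $e^{-\tau}$ replaces $(1-r)^t$, and $m$ replaces $tP$.

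The *union functions* of a profile are $m(\Gamma(u_1)\cup\dots\cup\Gamma(u_k))$, for $k\ge1$. Those of a machine at time $t$ are

$$t\{1-s_k(w_0+u_1/t,\dots,w_0+u_k/t)\}.$$

**LEMMA 4.** *Fix $d$. Consider a regular machine along a sequence of times $t\to\infty$, or a sequence of profiles. If every union function converges locally in measure, then $\mathcal E$, $\mathcal G$, and $\mathcal H$ converge. If the limiting union functions are those of a profile, the three limits are its values.*

*Proof.* For a machine use the coordinate $u=t(w-w_0)$. Keep only candidates with $L>-L_0$ and $\|u\|\le T$, and clip $V$ and $V'$ to $[-L_0,L_0]$. Set $\tau^*=0$ if no kept candidate is admissible.

The restriction on levels changes $\mathcal E$ by at most

$$\langle\tau^*(V-L_0)_+\rangle+\int_{-\infty}^{-L_0}C_0We^{L/(2d)}dL.$$

It changes $\mathcal G$ by at most $\langle\tau^*1_{\{V\le-L_0\}}\rangle$, and $\mathcal H$ by at most $\langle(|V|-L_0)_+\rangle$. By Lemma 1, all three bounds tend to zero uniformly as $L_0\to\infty$.

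The restriction on $u$ matters only on the event $B$ that an admissible candidate has $L>-L_0$ and $\|u\|>T$. By regularity there are $c_1,c_2>0$ such that, for large $t$, we have $\tau\ge c_1T$ outside this ball and $\tau\le c_2T$ inside it. Hence

$$\operatorname{Prob}(B)\le e^{L_0-c_1T/2}\int e^{-\tau/2}d\nu.$$

Each of the three resulting changes is at most $(2L_0+1)\langle(1+\tau^*+c_2T)1_B\rangle$. For fixed $L_0$, its upper limit along the sequence tends to zero as $T\to\infty$.

It therefore suffices to treat fixed $L_0$ and $T$. The kept candidates form a finite Poisson list, whose intensity converges in total variation. Given the list, inclusion–exclusion expresses the rescaled measure of the inputs that eliminate any specified nonempty sublist, and no other candidate, through union functions.

A sublist with union function $U$ survives with probability $(1-U/t)^t$ for a machine and $e^{-U}$ for a profile. These probabilities determine the law of the set of survivors. So the three truncated quantities, given the list, converge to limits determined by the limiting union functions. They are bounded, and averaging over the list finishes the proof. ∎

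### 4.6. The Extremal Machines

For a bounded measurable function $c$, consider the profile

$$\Gamma_c(u)=(c(u),\,c(u)+\|u\|)\subset\mathbf R$$

with Lebesgue measure. We *separate* finitely many disjoint bounded cells of $\mathbf R^d$ as follows. On each cell let $c$ be constant, chosen so that intervals from different cells are disjoint and lie in the negative half-line. Put $c=0$ elsewhere.

Different cells are then eliminated independently. A parameter outside the cells is admissible exactly when $\|u\|\le\xi$, where $\xi$ is an independent standard exponential variable. Such parameters have admissible volume at most $\xi^d$. We construct four profiles in this way. Recall that $D=d\log d$.

**(A) Large entropic error.** Fix distinct $\ell_1,\dots,\ell_n\in(0,1)$ and positive $\lambda_1,\dots,\lambda_n$. Put

$$F(x)=\exp\Big(-\sum_{\ell_i>x}\lambda_i\Big),\quad\text{so that}\quad J(F)=\int_0^1F(x)\sum_{\ell_i>x}(1-\ell_i)\lambda_i\,dx.$$

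Let $\tau_i=(1-\ell_i)D$. Cut the shell $\tau_i\le\|u\|\le\tau_i+1/d$ into $\lceil\lambda_ie^{\tau_i}\rceil$ cells of equal volume, and separate all the cells. The volume of the shell lies between $\tau_i^{d-1}$ and $(\tau_i+1)^{d-1}$. Each of its cells therefore has volume $\exp\{(\ell_i+o(1))D\}$ as $d\to\infty$.

The intervals of a cell in shell $i$ share a *core* of length $\tau_i$. Call the cell *open* if its core contains no example. Cells that are not open are wholly eliminated. An open cell is wholly admissible with probability at least $e^{-1/d}$. The numbers of open cells in the shells converge to independent Poisson variables with means $\lambda_i$. Also, $\xi^d\le(\log d)^d=e^{o(D)}$ with probability $1-1/d$.

Fix $x\in(0,1)$ different from every $\ell_j$, and fix $i$ with $\ell_i>x$. With probability tending to $\lambda_iF(x)$, the shells with $\ell_j>x$ contain exactly one open cell, and it belongs to shell $i$. On this event, apart from a part of probability $o(1)$,

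$$Y_z\le e^{xD}<Y\quad\text{for every }z\text{ in the core of that cell.}$$

Since $\log(Y/Y_z)\ge D\int_0^11\{Y_z\le e^{xD}<Y\}\,dx$, Fatou's lemma gives $\liminf_{d\to\infty}\mathcal E/D^2\ge J(F)$. Such step functions approximate $F_*$ uniformly. Letting $F$ vary slowly with $d$, we obtain profiles with

$$\mathcal E\ge(\kappa-o(1))D^2.$$

**(B) Small entropic error.** Let $d\ge2$ and $\sigma=\log d$. Cut the ball $\|u\|\le\sigma$ into $M$ conical sectors of equal volume, and separate them. Then

$$Y=\bar X_M+(\xi^d-\sigma^d)_+,$$

where $\bar X_M$ is the mean of $M$ independent variables $X_i$, each distributed as $\min(\xi,\sigma)^d$ and independent of $\xi$.

The variable $1/\bar X_{2d}\le\prod_{i\le2d}X_i^{-1/(2d)}$ is integrable. Since $\bar X_M$ is a reverse martingale, conditional Jensen shows that $1/\bar X_M$, $M\ge2d$, is uniformly integrable. Thus

$$\langle1/\bar X_M\rangle\to1/\langle X_1\rangle\le e^\sigma\sigma^{-d}\qquad(M\to\infty).\tag{4.2}$$

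New examples in the negative half-line contribute to $\mathcal E$ at most

$$\sigma\sum_i\Big\langle\frac{X_i}{\sum_{j\ne i}X_j}\Big\rangle\longrightarrow\sigma.$$

A new example $z>0$ matters only if $z<\xi$ and $\xi>\sigma$. In that case $Y/Y_z\le\xi^d/\bar X_M$. By (4.2) and Jensen's inequality, the upper limit of this contribution is at most

$$\Big\langle\xi\Big(\sigma+d\,\frac{\xi-\sigma}\sigma\Big)1_{\{\xi>\sigma\}}\Big\rangle=\frac{\sigma^2+\sigma+d+2d/\sigma}{d}.$$

Hence $\mathcal E<\log d+2$ when $d$, and then $M$, is large.

For the last two profiles, cut a bounded set $B$ into $M$ separated cells of equal volume. By Chebyshev's inequality, its admissible volume tends in probability to $y_B=\int_Be^{-\|u\|}d\nu$ as $M\to\infty$.

**(C) Large generalization error.** Take $B=\{D\le\|u\|\le D+1\}$. Then

$$y_B\ge dD^{d-1}e^{-D-1}=(\log d)^{d-1}/e,$$

whereas $\xi^d\le(\frac12\log d)^d$ with probability $1-d^{-1/2}$. For $M$ large enough, the Gibbs sample lies in $B$ with probability $1-o(1)$ as $d\to\infty$. Thus $\mathcal G\ge(1-o(1))D$.

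**(D) Large admissible volume.** Let $d\ge1$, and let $B$ be a large ball about the origin, so that $y_B$ is close to $d!\ge1$. By Lemma 1(c), $\log Y$ is uniformly integrable over profiles. So for large $M$ we have $\mathcal H>-\gamma d/2$. By comparison, $c=0$ gives $\mathcal H=\langle\log\xi^d\rangle=-\gamma d$.

**Assembly.** We first make every parameter effective. On $d+1$ copies of $\mathbf R$, define a profile $\Gamma_{c,\eta}$ as follows. On copy $0$, it is the interval $(c(u),c(u)+(1-\eta)\|u\|)$. On copy $i\ge1$, it is the interval between $0$ and $\eta u^{(i)}$, where $u^{(i)}$ is the $i$th coordinate.

Approximate each of the four functions $c$, locally in measure, by a smooth function with compact support in $\mathbf R^d\setminus\{0\}$. Take a small common $\eta>0$. By Lemma 4, this changes $\mathcal E$, $\mathcal G$, and $\mathcal H$ as little as we wish. In particular, profile (D) still has a larger $\mathcal H$ than $\Gamma_{0,\eta}$.

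Let $c_j$ run cyclically through the four smooth functions. For small $d$, use only the fourth. Put $t_j=j!$ and

$$\hat c(w)=\sum_{j\ge j_0}t_j^{-1}c_j(t_jw).$$

For large $j_0$ the summands have disjoint supports and uniformly bounded gradients. So $\hat c$ is Lipschitz, and $\hat c(0)=0$.

Let the input be uniform on the segments $|x|<1/(2d+2)$ of the $d+1$ copies. Laid end to end, they form a unit interval, which a monotone change of variable turns into $\mathbf R$ with a Gaussian density. The machine answers $+1$ when

$$\hat c(w)<x<\hat c(w)+(1-\eta)\|w\|\ \text{ on segment }0,\qquad x<\eta w^{(i)}\ \text{ on segment }i\ge1.$$

Give $w$ the uniform prior on a small ball about $w_0=0$. Then $r(w)=\|w\|$, so the machine is regular. The disagreement probability of $w$ and $w'$ is at least $\eta\|w-w'\|$. It is at most a constant times $\|w-w'\|$, because the endpoints are Lipschitz.

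For fixed $u\ne0$ and large $j$, we have $t_j\hat c(u/t_j)=c_j(u)$. By Lemma 4, the machine reproduces the values of each profile along the corresponding times $t_j$. Hence it attains (2.2), (2.3), and (2.4).

To prove (2.5), we use the identity

$$\sum_{a\le t<b}\Big\{\langle e^*(t)\rangle-d\log\frac{t+1}t\Big\}=\langle\log Y_a\rangle-\langle\log Y_b\rangle.\tag{4.3}$$

Let $t_j$ run through the times of profile (D), with function $c$, and fix an integer $n$. At times $nt_j$ and $t_j/n$, the limiting profiles have functions $nc(u/n)$ and $c(nu)/n$. Both tend to $0$ pointwise as $n\to\infty$. For large $n$, both profiles therefore have a smaller $\mathcal H$ than profile (D).

It follows that (4.3) has a negative limit over $[t_j/n,t_j)$ and a positive limit over $[t_j,nt_j)$. The sum of $1/t$ over either range is bounded, so (2.5) follows. Theorem 1 is proved. ∎

### 4.7. Proof of Theorem 2

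(i) All union functions converge, so $t\langle e^*(t)\rangle$ converges by Lemma 4. By (2.1), the limit is $d$.

(ii) We use the parity construction of $k$-wise independent bits. Divide $\mathbf R^d\setminus\{0\}$ into cones $S_0,\dots,S_k$ that have equal volume within the unit ball. An input consists of a uniform $x\in(0,1)$ and independent fair bits $b_1,\dots,b_k$; it can be coded by one real number. For a function $\chi$ with values in $\{0,1\}$, put

$$b_0=b_1+\dots+b_k+\chi(x)\pmod 2.$$

The teacher $w_0=0$ always answers $-1$. A parameter $w\in S_i$ with $\|w\|<1/2$ answers $+1$ exactly when $x<2\|w\|$ and $b_i=1$. The prior is uniform, and $r(w)=\|w\|$.

Given $x$, any $k$ of the $k+1$ bits are independent and fair. Hence $1-s_k$ does not depend on $\chi$ and is homogeneous of degree one. The machine is therefore $k$-regular for every measurable $\chi$.

The same rule with $x\in(0,\infty)$ defines a profile. We claim that the constant choices $\chi=0$ and $\chi=1$ give different values of $\mathcal H$. The admissible part of $S_i$ has the form $\{\|u\|\le R_i\}$, so $Y=\sum_iR_i^d/(k+1)$. For $\lambda>0$, take independent $T_0,\dots,T_k$ with $\operatorname{Prob}\{T_i\ge y\}=\exp(-\lambda y^d/(k+1))$. Then

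$$\langle e^{-\lambda Y}\rangle=\operatorname{Prob}\{R_i\le T_i\text{ for all }i\}=\sum_{I\subseteq\{0,\dots,k\}}(-1)^{|I|}\operatorname{Prob}\{R_i>T_i\text{ for }i\in I\}.$$

Terms with $|I|\le k$ do not depend on $\chi$. Given the $T_i$, the remaining probability is $e^{-U}$, where $U$ is the measure of $\bigcup_i\{x\le2T_i,\ b_i=1\}$. All the bits vanish with probability $2^{-k}$ when $\chi=0$, and never when $\chi=1$. Thus $U$ is larger for $\chi=1$, by $2^{1-k}\min_iT_i$.

The two Laplace transforms are therefore strictly ordered, in the same direction for every $\lambda$. The claim follows from

$$\log Y=\int_0^\infty(e^{-\lambda}-e^{-\lambda Y})\frac{d\lambda}\lambda.$$

Now let $\chi(x)=j\bmod2$ for $1/(j+1)!\le x<1/j!$. Fix an integer $n$, and let $j$ run through even values. At times $j!/n$ and $n\,j!$, the limiting profiles have a single switch of $\chi$, at $x=1/n$ and at $x=n$ respectively. As $n\to\infty$, they tend to the two constant profiles. By Lemma 4, for large $n$ the sum (4.3) over $[j!/n,\,n\,j!)$ has a nonzero limit. Hence $t\langle e^*(t)\rangle$ does not tend to $d$, and by (2.1) it has no other limit. ∎

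## 5. CONCLUDING REMARKS

Linear growth of the error near the teacher fixes the total information gain up to a bounded term. The gain from one example can still fall to about $(\log d)/t$ and rise to about $0.104\,(d\log d)^2/t$, infinitely often in the same machine. The bound $d/t$ on the Gibbs error, which Amari deduced from the entropic law, can be exceeded by a factor asymptotic to $\log d$ and by no more. The proof of Theorem 1(i) uses only that $\{r\le\rho\}$ has prior probability asymptotic to $C\rho^d$, so it applies to any class with this volume law.

The examples depend on error sets that overlap differently at different scales around one teacher. They do not contradict results for the perceptron or for a teacher drawn from the prior. The exact extremes for a fixed $d$ remain open, as does the amount by which the range shrinks for $k$-regular machines with $k\ge2$.
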